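\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Implicit Deflation: When a Subspace of $m$ Past Gradients Removes $m-1$ Large Hessian Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that searching the span of the last $m$ gradients, as the optimizer AdaSub does, can make the rate of convergence independent of $m-1$ arbitrarily large Hessian eigenvalues. The number $m-1$ is sharp. Our first result concerns AdaSub itself, with a nonconvex objective, noisy gradients, and a suitably bounded step size. It assumes that the Hessian and its estimates stay within distance $L$ of a fixed block-diagonal positive semidefinite matrix of rank less than $m$ in each layer. Up to a noise floor and a factor that does not involve the size of this matrix, AdaSub then satisfies the stationarity bound of a gradient method that is given the matrix as a preconditioner. Our second result concerns exact minimization over the same span for $\mu$-strongly convex functions whose Hessian has at most $r<m$ eigenvalues above $L$ at each point. The eigenvectors may rotate arbitrarily fast. For fixed $r\geq1$ and $\kappa=L/\mu$ at least a constant times $m^2$, the worst-case number of iterations is $\Theta((\kappa^2/m)\log(1/\epsilon))$. If the large curvature is confined to $r$ fixed directions, the upper bound holds with $\kappa$ in place of $\kappa^2$, up to an additive $m^2\log(1/\epsilon)$.
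\end{abstract}

\section{Introduction}
The Hessian of a training loss often has a few eigenvalues that are much larger than the rest \cite{spectral}. These outliers limit the step size of gradient methods, and removing their influence, known as deflation, is one of the main reasons for using second-order information.

The usual way to deflate is to extract the dominant part of the Hessian. SketchySGD \cite{sketchy} uses a randomized low-rank approximation, and the methods in \cite{spectral,agmas} use approximate eigenvectors. Conjugate gradients \cite{axelsson} and the Krylov Newton method in \cite{krylov} use a Krylov space of a single matrix. AdaSub, proposed by da~Mata and Andersen \cite{adasub}, does none of this. It takes a damped Newton step in the span of the last $m$ gradients, separately in each layer. Their experiments favor this choice, but their convergence bound depends on the full condition number and does not involve $m$. They leave open the role of the subspace dimension and the analysis of nonconvex problems.

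The closest work that we know of is that of Kuruzov, Dorofeev, and Gasnikov \cite{forgetting}, who study exact minimization over a window of gradients \emph{and steps}. They prove local quadratic convergence over blocks of iterations when the Hessian is Lipschitz and equals a multiple of the identity plus a low-rank term at the minimizer. They also prove a lower bound proportional to the full condition number divided by $m$. Our bounds are global, allow a general spectrum below the outliers, and need no steps in the window. The contributions are as follows:
\begin{enumerate}
\item We prove a nonconvex stationarity bound for layer-wise AdaSub with arbitrary gradient errors, assuming that the Hessian and its estimates are within $L$ of a fixed block-diagonal matrix $Q\succeq0$ of rank less than $m$ per layer. The bound holds in the preconditioned gradient norm, and neither its rate nor its noise floor involves $\|Q\|$ (Theorem~\ref{thm-newton}).
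\item With exact derivatives, a single block, clipped steps, and a Lipschitz Hessian, we allow $Q$ to vary. A window of $2r$ gradients then attains the leading term of the bound for rank-$r$ spectral preconditioning \cite{spectral} (Corollary~\ref{cor-lip}).
\item For exact subspace minimization of $\mu$-strongly convex functions, we prove that the pointwise bound $\lambda_{r+1}(\nabla^2f)\leq L$ with $r<m$ suffices for deflation (Theorem~\ref{thm-exact}). Rotating eigenvectors change the dependence on $\kappa=L/\mu$ from linear to quadratic. For fixed $r\geq1$ and $\kappa\geq2304(m+1)^2$, the order $\kappa^2/m$ is tight, and one outlier is enough to attain it (Theorem~\ref{thm-lower}).
\item We show that neither upper bound extends to $m$ outliers (Proposition~\ref{prop-threshold}).
\end{enumerate}

\section{Subspaces of Past Gradients}
Throughout, $f\colon\reals^n\to\reals$ is twice continuously differentiable with $f^\star=\inf f>-\infty$, and $\Delta=f(w_0)-f^\star$. Norms are Euclidean or spectral unless marked, $\|x\|_W^2=x^TWx$, and eigenvalues are ordered as $\lambda_1\geq\dots\geq\lambda_n$. We write $a\lesssim b$ if $a\leq Cb$ for an absolute constant $C$. The window at iteration $k$ is the index set $J_k=\{j\geq0: k-m<j\leq k\}$.

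\subsection{The AdaSub Iteration}
The variables are split into $p$ layers, indicated by a subscript $l$, and $p=1$ is allowed. Let $g_k=\nabla f(w_k)+\xi_k$ be a gradient estimate, and let $H_{k,l}$ be a symmetric estimate of the $l$th diagonal block of $\nabla^2f(w_k)$. Let the columns of $V_{k,l}$ be an orthonormal basis for $\Span\{g_{j,l}:j\in J_k\}$. Given a threshold $\rho>0$, Algorithm~1 of \cite{adasub} computes
\begin{equation}\label{e-adasub}
\begin{aligned}
\alpha_{k,l}&=\max\{0,\ \rho-\lambda_{\min}(V_{k,l}^TH_{k,l}V_{k,l})\},\\
d_{k,l}&=V_{k,l}(V_{k,l}^TH_{k,l}V_{k,l}+\alpha_{k,l}I)^{-1}V_{k,l}^Tg_{k,l},\\
w_{k+1}&=w_k-\eta_kd_k.
\end{aligned}
\end{equation}
If the span is trivial, we set $d_{k,l}=0$ and $\alpha_{k,l}=0$. Let $A_k$ be the block-diagonal matrix with blocks $H_{k,l}+\alpha_{k,l}I$. It follows from \eqref{e-adasub} that
\begin{gather}
g_{j,l}^T(g_k-A_kd_k)_l=0\quad\text{for all $j\in J_k$ and all $l$},\label{e-orth}\\
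\delta_k:=g_k^Td_k=d_k^TA_kd_k\geq\rho\|d_k\|^2.\label{e-delta}
\end{gather}

\subsection{Exact Subspace Minimization}
When the Hessian can change arbitrarily fast, one Newton step need not approximate the solution of the subspace problem. In that setting, we consider strongly convex $f$ and the iteration
\begin{equation}\label{e-exact}
w_{k+1}=\argmin\bigl\{f(w): w\in w_k+\Span\{g_j:j\in J_k\}\bigr\},\qquad g_j=\nabla f(w_j).
\end{equation}
For quadratic $f$, this is \eqref{e-adasub} with exact derivatives, $p=1$, $\eta_k=1$, and no shift. The gradient $g_{k+1}$ is orthogonal to the search space, and hence to $s_k=w_{k+1}-w_k$. In particular, any $m+1$ consecutive gradients are mutually orthogonal.

\subsection{The Source of Deflation}
If the method makes little progress, consecutive gradients can differ substantially only in the $r$ directions of large curvature. However, the differences of $r+2$ nonzero orthogonal vectors span $r+1$ dimensions, so one of the gradients must be small. The following lemma quantifies this and allows for inexact orthogonality.

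\begin{lemma}\label{lem-window}
Let $y_0,\dots,y_h\in\reals^n$, and suppose that the orthogonal projection of $y_j$ onto $\Span\{y_i:i<j\}$ has norm at most $\epsilon_j$. Let $P$ be an orthogonal projector whose kernel has dimension at most $r<h$. Then
\[
\frac{(h-r)^3}{(h+1)^2}\min_{0\leq j\leq h}\bigl(\|y_j\|^2+\epsilon_j^2\bigr)\leq10S,\qquad
S=\sum_{j=1}^h\|P(y_j-y_{j-1})\|^2+\sum_{j=0}^h\epsilon_j^2.
\]
\end{lemma}
\begin{proof}
Denote the projection of $y_j$ by $z_j$ and the minimum by $\gamma^2$. Let $q_j=(y_j-z_j,\sqrt2\,\epsilon_je_j)\in\reals^n\times\reals^{h+1}$, where $e_0,\dots,e_h$ are the unit vectors, and extend $P$ by the identity on the second factor. The $q_j$ are mutually orthogonal, $\|q_j\|\geq\gamma$, and $\|q_j-(y_j,0)\|^2\leq3\epsilon_j^2$.

Let $D$ have the columns $q_j-q_{j-1}$, $j=1,\dots,h$. By orthogonality, $D^TD\succeq\gamma^2T_h$, where $T_h$ is the tridiagonal matrix of order $h$ with diagonals $(-1,2,-1)$. Its eigenvalues are $4\sin^2(i\pi/(2h+2))\geq4i^2/(h+1)^2$ for $i=1,\dots,h$. The matrix $D-PD$ has rank at most $r$. By the Eckart--Young theorem, $\|PD\|_F^2$ is therefore at least the sum of the $h-r$ smallest eigenvalues of $D^TD$, so
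\[
\|PD\|_F^2\geq\frac{4(h-r)^3}{3(h+1)^2}\gamma^2.
\]
The triangle inequality and the Cauchy--Schwarz inequality give
\[
\|PD\|_F\leq\Bigl(\sum_j\|P(y_j-y_{j-1})\|^2\Bigr)^{1/2}+2\sqrt3\Bigl(\sum_j\epsilon_j^2\Bigr)^{1/2}\leq\sqrt{13S}.
\]
Combining the two bounds proves the claim.
\end{proof}

\section{Analysis}

\subsection{Newton Steps with Noisy Gradients}
We first analyze \eqref{e-adasub} without assuming convexity.

\begin{assumption}\label{a-newton}
There exist $L>0$ and $Q=\diag(Q_1,\dots,Q_p)\succeq0$ such that for all $w$, $k$, and $l$,
\[
\|\nabla^2f(w)-Q\|\leq L,\qquad\|H_{k,l}-Q_l\|\leq L.
\]
\end{assumption}

The second inequality follows from the first if the Hessian blocks are exact. The method does not know $Q$, whose norm is unrestricted. Define $W=(I+Q/L)^{-1}$. If $Q$ were known, the preconditioned gradient step $w\gets w-(Q+LI)^{-1}\nabla f(w)$ would guarantee $\min_{k<K}\|\nabla f(w_k)\|_W^2\leq2L\Delta/K$. AdaSub satisfies a bound of the same form.

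\begin{theorem}\label{thm-newton}
Let Assumption~\ref{a-newton} hold with $r=\max_l\rank Q_l<m$. Let $\Gamma=1$ if $m\geq2\rank Q$, and let $\Gamma=(r+1)^3$ otherwise. Suppose that $\eta_k=\eta$ with $0<\eta\leq\min\{1,\rho/(4L)\}$. Then, for every $K\geq m$ and every sequence of errors $\xi_k$, the iteration \eqref{e-adasub} satisfies
\begin{equation}\label{e-main}
\min_{0\leq k\leq K}\|\nabla f(w_k)\|_W^2\lesssim\Gamma\left(\frac{(\rho+L)^2\Delta}{\rho\eta K}+\frac{1}{\eta^2K}\sum_{k=0}^K\|\xi_k\|^2\right).
\end{equation}
If $\eta=1$ and $m\geq2\rank Q$, then \eqref{e-main} also holds with the Euclidean norm on the left.
\end{theorem}
\begin{proof}
\emph{Descent.} Since $Q\preceq A_k+LI$, \eqref{e-delta} gives $d_k^TQd_k\leq(1+L/\rho)\delta_k$. Taylor's theorem then yields
\[
f(w_{k+1})\leq f(w_k)-\eta\delta_k+\eta\,\xi_k^Td_k+\frac{\eta^2}{2}\Bigl(1+\frac{2L}{\rho}\Bigr)\delta_k.
\]
We have $\eta(1+2L/\rho)\leq3/2$ and $\xi_k^Td_k\leq\delta_k/8+2\|\xi_k\|^2/\rho$, and hence
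\begin{equation}\label{e-descent}
f(w_{k+1})\leq f(w_k)-\frac{\eta}{8}\delta_k+\frac{2\eta}{\rho}\|\xi_k\|^2.
\end{equation}

\emph{Gradient differences.} Let $\bar H_k$ be the average of $\nabla^2f$ on the segment from $w_k$ to $w_{k+1}$, and define
\[
u_k=\frac{g_{k+1}-g_k}{\eta}=-\bar H_kd_k+\frac{\xi_{k+1}-\xi_k}{\eta},\qquad v_k=u_k+A_kd_k,
\]
\[
c_k=\|u_k\|_W^2+\|v_k\|^2+\|\xi_k\|^2+\|\xi_{k+1}\|^2.
\]
Since $H_{k,l}\succeq-LI$, we have $\alpha_{k,l}\leq\rho+L$, so $\|A_k-\bar H_k\|\leq\rho+3L$. Moreover, $QWQ\preceq LQ$ and $W\preceq I$ imply that $\|\bar H_kd_k\|_W\leq(L\,d_k^TQd_k)^{1/2}+L\|d_k\|$. Together with \eqref{e-delta}, these bounds give
\begin{equation}\label{e-ck}
c_k\lesssim\frac{(\rho+L)^2}{\rho}\delta_k+\frac{\|\xi_k\|^2+\|\xi_{k+1}\|^2}{\eta^2}.
\end{equation}
Summing \eqref{e-descent} and using $1+L/\rho\leq2/\eta$, we obtain
\begin{equation}\label{e-sum}
\sum_{k<K}c_k\lesssim\frac{(\rho+L)^2\Delta}{\rho\eta}+\frac1{\eta^2}\sum_{k=0}^K\|\xi_k\|^2.
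\end{equation}

\emph{One run of steps.} Fix $a\geq0$ and $h\leq m$. Let $y_0=g_a$ and $\epsilon_0^2=c_a$. For $1\leq j\leq h$ and $k=a+j-1$, let
\[
y_j=g_k+u_k=(g_k-A_kd_k)+v_k,\qquad\epsilon_j^2=c_k.
\]
The vectors $y_0,\dots,y_{j-1}$ lie in the span of $g_a,\dots,g_k$, and these indices belong to $J_k$. By \eqref{e-orth}, the projection of $y_j$ onto their span has norm at most $\|v_k\|\leq\epsilon_j$.

Let $P$ be the projector onto $\ker Q$, so that $P\preceq W$. The differences are $y_1-y_0=u_a$ and $y_{j+1}-y_j=u_{k+1}-(1-\eta)u_k$. Thus, the quantity $S$ in Lemma~\ref{lem-window} satisfies $S\lesssim c_a+\dots+c_{a+h-1}$. Furthermore,
\[
\nabla f(w_a)=y_0-\xi_a,\qquad\nabla f(w_{a+j})=y_j-(1-\eta)u_k-\xi_{k+1}.
\]
This gives $\|\nabla f(w_{a+j})\|_W^2\lesssim\|y_j\|^2+\epsilon_j^2$ for $0\leq j\leq h$, and the same holds in the Euclidean norm if $\eta=1$. If $h>\rank Q$, Lemma~\ref{lem-window} now shows that
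\begin{equation}\label{e-run}
\min_{0\leq j\leq h}\|\nabla f(w_{a+j})\|_W^2\lesssim\frac{h^2}{(h-\rank Q)^3}\sum_{k=a}^{a+h-1}c_k.
\end{equation}

\emph{Choice of the run.} The first $K$ steps contain $\lfloor K/h\rfloor\geq K/(2h)$ disjoint runs of length $h$. We can therefore choose $a\leq K-h$ such that
\begin{equation}\label{e-best}
\sum_{k=a}^{a+h-1}c_k\leq\frac{2h}{K}\sum_{k<K}c_k.
\end{equation}
If $m\geq2\rank Q$, take $h=m$. The factor in \eqref{e-run} is then at most $8/h$, and both claims follow from \eqref{e-sum}--\eqref{e-best}.

Otherwise, take $h=r+1$. Since $W$ is block diagonal, $c_k$ is the sum of the contributions $c_{k,l}$ of the layers. The relation \eqref{e-orth} holds in each layer, so the derivation of \eqref{e-run} applies to layer $l$ with $Q_l$, $W_l$, and $c_{k,l}$. It gives an index $j$, which may depend on $l$, such that $\|\nabla_lf(w_{a+j})\|_{W_l}^2\lesssim h^2\sum_kc_{k,l}$, where the sum is over the run. The increment
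\[
\nabla_lf(w_{k+1})-\nabla_lf(w_k)=\eta u_{k,l}-\xi_{k+1,l}+\xi_{k,l}
\]
has squared $W_l$-norm at most $3c_{k,l}$. By the Cauchy--Schwarz inequality, $\|\nabla_lf(w_a)\|_{W_l}^2\lesssim h^2\sum_kc_{k,l}$ as well. Summing over $l$ and using \eqref{e-sum} and \eqref{e-best} proves \eqref{e-main} with $\Gamma=h^3$.
\end{proof}

The argument is pathwise and needs no independence. This matters because $V_{k,l}$ depends on $g_k$, so the expectation of the step cannot in general be factored as in the analysis in \cite{adasub}. For example, suppose only that $\Expect\|\xi_k\|^2\leq\sigma^2$, and take $\rho=4L$, $\eta=1$, and $m\geq2\rank Q$. Then
\[
\Expect\min_{k\leq K}\|\nabla f(w_k)\|^2\lesssim\frac{L\Delta}{K}+\sigma^2,
\]
whereas the standard bound for the gradient method has $\|Q\|+L$ in place of $L$.

Theorem~\ref{thm-newton} also gives a linear rate. Suppose that $\nabla^2f\succeq\mu I$ with $0<\mu\leq L$. Averaging this bound and $\nabla^2f\succeq Q-LI$ with weights proportional to $2L$ and $\mu$ gives $\nabla^2f\succeq(\mu/3)W^{-1}$, so $f(w)-f^\star\leq3\|\nabla f(w)\|_W^2/(2\mu)$. The proof can be started at any iteration, and with exact gradients, $f(w_k)$ is nonincreasing. For $\rho=4L$ and $\eta=1$, the error is then halved every $O(m+\Gamma L/\mu)$ iterations.

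\subsection{Outliers That Vary Slowly}
The estimate \eqref{e-run} uses Assumption~\ref{a-newton} only along a single run. Different runs may therefore use different matrices $Q$.

\begin{corollary}\label{cor-lip}
Let $\nabla^2f$ be $M$-Lipschitz with $M>0$. Suppose that $\lambda_{r+1}(\nabla^2f(w))\leq\ell$ and $\lambda_n(\nabla^2f(w))\geq-\ell$ for all $w$, where $1\leq r<n$. Given $\epsilon>0$, let $L=2\max\{\ell,\sqrt{rM\epsilon}\}$ and $R=L/(2M)$. Run \eqref{e-adasub} with exact derivatives, $p=1$, $m=2r$, $\rho=4L$, and $\eta_k=\min\{1,R/\|d_k\|\}$. Then $\|\nabla f(w_k)\|\leq\epsilon$ for some
\[
k\lesssim r+\frac{\ell\Delta}{\epsilon^2}+\frac{\sqrt{rM}\,\Delta}{\epsilon^{3/2}}.
\]
\end{corollary}
\begin{proof}
Let $Q(w)$ be the part of the spectral decomposition of $\nabla^2f(w)$ that belongs to the positive eigenvalues among the $r$ largest. Then $\|\nabla^2f(w')-Q(w)\|\leq\ell+MR\leq L$ whenever $\|w'-w\|\leq R$. Each step has length at most $R$, so the proof of \eqref{e-descent} applies with $Q(w_k)$ and $\eta_k$. Hence $\sum_k\eta_k\delta_k\leq8\Delta$.

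Let $K\geq m$ and $K>4L\Delta/\epsilon^2$. Some run of $m$ steps among the first $K$, starting at $w_a$, has $\sum\eta_k\delta_k\leq16m\Delta/K$. By \eqref{e-delta} and $L^4\geq16r^2M^2\epsilon^2$, its length satisfies
\[
\Bigl(\sum\eta_k\|d_k\|\Bigr)^2\leq\frac m\rho\sum\eta_k\delta_k\leq\frac{16r^2\Delta}{LK}<\frac{4r^2\epsilon^2}{L^2}\leq R^2.
\]
Thus, $\eta_k=1$ throughout this run, and the bounds in Assumption~\ref{a-newton} hold along it with $Q=Q(w_a)$. The Euclidean form of \eqref{e-run} with $h=m$, together with \eqref{e-ck}, gives $\min_{k\leq K}\|\nabla f(w_k)\|^2\lesssim L\Delta/K$. The claim follows.
\end{proof}

The term $\ell\Delta/\epsilon^2$ is the leading term in \cite[Theorem~4.2]{spectral} when the top $r$ eigenpairs are supplied exactly at every iteration. Our lower-order term is larger by a factor of $\sqrt r$.

\subsection{Outliers That Rotate Arbitrarily Fast}
We now drop all quantitative control of the large eigenvalues and their eigenvectors, and we consider \eqref{e-exact}.

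\begin{assumption}\label{a-exact}
There exist $1\leq r<n$ and $0<\mu\leq L$ such that for all $w$,
\[
\nabla^2f(w)\succeq\mu I,\qquad\lambda_{r+1}(\nabla^2f(w))\leq L.
\]
We write $\kappa=L/\mu$.
\end{assumption}

There is no longer a projector $P$ to use in Lemma~\ref{lem-window}. We replace it with a maximum principle for the convex conjugate of $f$; a principle of this type for partially convex functions appears in \cite[Proposition~2.4]{spectral}.

We need one preliminary inequality. Let $y=\sum_{j=a}^b\pi_jg_j$ with $b-a\leq m$. By orthogonality, every partial sum has norm at most $\|y\|$, so
\begin{equation}\label{e-abel}
\sum_{j=a}^b\pi_jg_j^T(w_j-w_b)=-\sum_{i=a}^{b-1}\Bigl(\sum_{j=a}^i\pi_jg_j\Bigr)^Ts_i\leq\|y\|\sum_{i=a}^{b-1}\|s_i\|.
\end{equation}

\begin{lemma}\label{lem-simplex}
Let Assumption~\ref{a-exact} hold with $r<m$, consider the iteration \eqref{e-exact}, and let $b=a+r+1$. Then some convex combination $y$ of $g_a,\dots,g_b$ satisfies
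\[
\|y\|\leq2(r+2)L\sum_{i=a}^{b-1}\|s_i\|.
\]
\end{lemma}
\begin{proof}
We may assume that these $r+2$ orthogonal gradients are nonzero. Their convex hull $\Sigma$ is then a simplex of dimension $r+1$. Let $y=\sum_j\pi_jg_j\in\Sigma$, with $\pi_j$ proportional to $1/\|g_j\|$. The component of $y$ along each $g_j$ has length $\|y\|/\sqrt{r+2}$. Every point $z$ in the relative boundary of $\Sigma$ is orthogonal to some $g_j$, and hence $\|z-y\|^2\geq\|y\|^2/(r+2)$.

The conjugate $F(z)=\sup_w\{z^Tw-f(w)\}$ is twice continuously differentiable on $\reals^n$, with $\nabla^2F(\nabla f(w))=\nabla^2f(w)^{-1}$. Thus, $\nabla^2F$ has at most $r$ eigenvalues below $1/L$. At each point of $\Sigma$, there is therefore a unit vector $v$ parallel to $\Sigma$ with $v^T\nabla^2F\,v\geq1/L$.

Let $\bar F$ be the affine function on $\Sigma$ that agrees with $F$ at the vertices, and let $L'>L$. The function
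\[
z\mapsto F(z)-\bar F(z)-\frac{\|z-y\|^2}{2L'}
\]
has a positive second derivative along $v$. Its maximum over $\Sigma$ is consequently attained on the relative boundary. Since $F\leq\bar F$ on $\Sigma$, this maximum is at most $-\|y\|^2/(2L'(r+2))$. Evaluating at $z=y$ and letting $L'\to L$ gives
\[
\frac{\|y\|^2}{2L(r+2)}\leq\bar F(y)-F(y).
\]
Finally, $F(g_j)=g_j^Tw_j-f(w_j)\leq g_j^Tw_j-f(w_b)$ and $F(y)\geq y^Tw_b-f(w_b)$. The right-hand side is thus at most $\sum_j\pi_jg_j^T(w_j-w_b)$, and \eqref{e-abel} completes the proof.
\end{proof}

\begin{theorem}\label{thm-exact}
Let Assumption~\ref{a-exact} hold with $r<m$. Then, for all $k\geq0$, the iteration \eqref{e-exact} satisfies
\begin{equation}\label{e-rate}
f(w_{k+m})-f^\star\leq\Bigl(1-\frac1T\Bigr)(f(w_k)-f^\star),\qquad T=\frac{128(r+2)^5\kappa^2}{m^2}+m+1.
\end{equation}
Suppose, in addition, that $v^T\nabla^2f(w)v\leq L\|v\|^2$ for all $w$ and all $v$ in a fixed subspace of codimension $r$. Then \eqref{e-rate} holds with $\kappa$ in place of $\kappa^2$.
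\end{theorem}
\begin{proof}
Let $E=f(w_{k+m})-f^\star$ and $D=f(w_k)-f(w_{k+m})$. Strong convexity and $g_{i+1}^Ts_i=0$ give
\begin{equation}\label{e-step}
\|s_i\|^2\leq\frac2\mu\bigl(f(w_i)-f(w_{i+1})\bigr).
\end{equation}
The set $\{k,\dots,k+m\}$ contains $N=\lfloor(m+1)/(r+2)\rfloor\geq m/(2(r+2))$ disjoint groups of $r+2$ consecutive indices. Let $D_\nu$ be the decrease of $f$ within group $\nu$, so that $\sum_\nu D_\nu\leq D$. By Lemma~\ref{lem-simplex}, \eqref{e-step}, and the Cauchy--Schwarz inequality, the gradients in group $\nu$ have a convex combination $y_\nu$ with
\begin{equation}\label{e-group}
\|y_\nu\|^2\leq8(r+2)^3\kappa LD_\nu.
\end{equation}

We now average orthogonal vectors, as in the analysis of sequential subspace optimization \cite{sesop}. The mean $y=N^{-1}\sum_\nu y_\nu$ is a convex combination $\sum_j\pi_jg_j$, and
\[
X:=\frac2\mu\|y\|^2=\frac{2}{\mu N^2}\sum_\nu\|y_\nu\|^2\leq\frac{64(r+2)^5\kappa^2}{m^2}D.
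\]
Let $w^\star$ be the minimizer, so that $\|w_{k+m}-w^\star\|^2\leq2E/\mu$. By convexity, \eqref{e-abel}, and \eqref{e-step},
\begin{align*}
E&\leq\sum_j\pi_jg_j^T(w_j-w^\star)\leq\|y\|\Bigl(\|w_{k+m}-w^\star\|+\sum_{i=k}^{k+m-1}\|s_i\|\Bigr)\\
&\leq\sqrt{XE}+\sqrt{XmD}\leq X+\frac E2+\frac{mD}2.
\end{align*}
Hence $E\leq2X+mD\leq(T-1)D$, which is \eqref{e-rate}.

For the second claim, let $P$ be the projector onto the fixed subspace. The function $f(w)-g_{i+1}^Tw$ is minimized at $w_{i+1}$. A step from $w_i$ to $w_i-P(g_i-g_{i+1})/L$ decreases it by at least $\|P(g_i-g_{i+1})\|^2/(2L)$. Since $g_{i+1}^Ts_i=0$, it follows that
\[
\|P(g_i-g_{i+1})\|^2\leq2L\bigl(f(w_i)-f(w_{i+1})\bigr).
\]
Lemma~\ref{lem-window}, with $h=r+1$ and $\epsilon_j=0$, now yields a gradient in group $\nu$ whose squared norm is at most $20(r+2)^2LD_\nu$. As $r\geq1$, this gives \eqref{e-group} without the factor $\kappa$. The rest of the proof is unchanged.
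\end{proof}

For fixed $r$, the error is thus reduced by a factor $\epsilon\leq1/4$ within $O((\kappa^2/m+m^2)\log(1/\epsilon))$ iterations, even if $\nabla f$ is not globally Lipschitz.

\section{Worst-Case Examples}
In this section, $n=m+1$ unless stated otherwise. The coordinates $w^{(i)}$ and the unit vectors $e_i$ are indexed by $0,\dots,m$, and larger indices are reduced modulo $n$.

\subsection{One Outlier Too Many}
For $\Lambda\geq1$, consider the quadratic
\begin{equation}\label{e-chain}
f(w)=\frac\Lambda2\sum_{i=1}^{n-1}\bigl(w^{(i)}-w^{(i-1)}\bigr)^2+\frac L2\bigl(w^{(0)}-1\bigr)^2,\qquad w_0=0.
\end{equation}
Let $Q=\Lambda Q'$ be the Hessian of the first term, which has rank $m$ and kernel $\Span\{\ones\}$. With exact derivatives and $p=1$, both assumptions hold with $r=m$ and constants independent of $\Lambda$. Moreover, $f^\star=0$ and $\Delta=L/2$.

\begin{proposition}\label{prop-threshold}
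Apply to \eqref{e-chain} either \eqref{e-exact}, or \eqref{e-adasub} with exact derivatives, $p=1$, $\eta_k=1$, and a fixed $\rho$. For every fixed $k$,
\[
\lim_{\Lambda\to\infty}f(w_k)=\frac L2,\qquad\liminf_{\Lambda\to\infty}\|\nabla f(w_k)\|_W^2\geq\frac{L^2}{m+1}.
\]
Hence neither Theorem~\ref{thm-newton} nor Theorem~\ref{thm-exact} extends to $r=m$.
\end{proposition}
\begin{proof}
Every proper principal submatrix of $Q'$ is positive definite. Let $c>0$ be a lower bound on their eigenvalues, and let $c\Lambda\geq\rho$. As long as the search space is a proper coordinate subspace, the shift vanishes, the two iterations coincide, and step $j$ has length at most $\|g_j\|/(c\Lambda)$.

Suppose that $g_i$ is a nonzero multiple of $e_i$ for all $i\leq j$, which holds for $j=0$. Then $g_{j+1}$ is a multiple of $e_{j+1}$. For $j<m$, this holds because the Hessian is tridiagonal and $w_{j+1}$ minimizes $f$ over $\Span\{e_0,\dots,e_j\}$. For $j\geq m$, it holds because the search space contains all other coordinate axes.

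Now $\ones^Tg_i=L(w_i^{(0)}-1)$, and $f(w_i)\leq L/2$, so $\|g_i\|\leq L$ for $i\leq j$. Hence $\|w_{j+1}\|\leq(j+1)L/(c\Lambda)$, and $g_{j+1}\neq0$ when $\Lambda$ is large. By induction, $w_k\to0$ as $\Lambda\to\infty$. Both claims follow, since $\|g_k\|_W^2\geq(\ones^Tg_k)^2/n$.
\end{proof}

The same example shows why $Q$ must be block diagonal in Assumption~\ref{a-newton}. Take $n=2$, make each coordinate a layer, and let $m$ be arbitrary. For $\Lambda\geq\rho$ and $0<\eta\leq1$, AdaSub moves $w^{(0)}$ toward $(\Lambda w^{(1)}+L)/(\Lambda+L)$ and $w^{(1)}$ toward $w^{(0)}$, by the fraction $\eta$ of the distance. Thus, $\|w_k\|_\infty\leq kL/\Lambda$, so a single outlier that couples two layers is not removed.

\subsection{One Rotating Outlier}
The factor $\kappa^2$ in Theorem~\ref{thm-exact} cannot be improved.

\begin{theorem}\label{thm-lower}
Let $m\geq2$, $\kappa\geq2304(m+1)^2$, and $K\geq m$. There exist a $C^\infty$ function $f$ on $\reals^{m+1}$ and a point $w_0$ such that Assumption~\ref{a-exact} holds with $r=1$ and $L/\mu=\kappa$, the Hessian satisfies $\nabla^2f\preceq\kappa LI$, and the iteration \eqref{e-exact} satisfies
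\[
f(w_k)-f^\star\geq\frac12\Bigl(1-\frac{10^5(m+1)}{\kappa^2}\Bigr)^k(f(w_0)-f^\star)>0,\qquad0\leq k\leq K.
\]
\end{theorem}

We prescribe a trajectory whose gradients cycle through the coordinate axes, a pattern also used in \cite[Lemma~4.5]{forgetting}. We then interpolate it by taking a maximum of quadratics in the dual space, following \cite{interpolation}. The additional idea is to make each quadratic nearly flat in a direction of its own, which produces the rotating outlier.

\begin{proof}
\emph{Trajectory.} Let $L=3$, $\mu=3/\kappa\leq1/(768n^2)$, $t=1/(64n\mu)$, and $\beta=74\mu$. Then $t\geq36$ and $\beta<1$. Define $\theta_0=1$ and
\[
\theta_{k+1}=(1-3/t)\theta_k\quad(k<m),\qquad\theta_{k+1}=(1-\beta/t)\theta_k\quad(k\geq m).
\]
We prescribe the gradients $g_k=\theta_ke_k$ and the values $f_k=t\theta_k^2/2$ at the points given by
\begin{align*}
w_k^{(i)}&=\begin{cases}(t-3)\theta_k,&0\leq i<k,\\ t\theta_i,&k\leq i\leq m,\end{cases}&&(k<m),\\
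w_k&=\theta_k\bigl((t-3)\ones+3e_k+(3-\beta)e_{k+1}\bigr)&&(k\geq m).
\end{align*}
We add an index $\star$ with $w_\star=g_\star=0$ and $f_\star=0$.

For $k<m$, the step $w_{k+1}-w_k$ vanishes in the coordinates $k+1,\dots,m$. For $k\geq m$, it vanishes in coordinate $k+1$. In both cases, it lies in $\Span\{g_j:j\in J_k\}$, and $g_{k+1}$ is orthogonal to this span. Any strongly convex function that interpolates the data therefore has minimum value zero, and \eqref{e-exact} generates the points $w_k$. The stated lower bound then follows from
\[
(1-3/t)^{2m}\geq1-384n^2\mu\geq\frac12,\qquad(1-\beta/t)^2\geq1-9472n\mu^2\geq1-\frac{10^5n}{\kappa^2}.
\]

\emph{Pairwise inequalities.} Let $a_k=(e_{k+1}-e_k)/\sqrt2$, $B_k=I-(1-\mu)a_ka_k^T$, and $a_\star=a_0$, $B_\star=B_0$. We claim that for all distinct $j,k\in\{0,\dots,K,\star\}$,
\begin{equation}\label{e-pair}
D_{kj}:=f_k-f_j-g_j^T(w_k-w_j)>\mu\|w_k-w_j\|^2+\|g_k-g_j\|_{B_k}^2.
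\end{equation}
If the two indices are $\star$ and $i$, in either order, the left-hand side is $t\theta_i^2/2$. The right-hand side is at most $(\mu nt^2+1)\theta_i^2=(t/64+1)\theta_i^2$, which is smaller.

For the remaining pairs, let $\tau=|\theta_k-\theta_j|>0$, and let $\equiv$ denote congruence modulo $n$. We first show that
\begin{equation}\label{e-dist}
\|w_k-w_j\|^2\leq16nt^2\tau^2+72\theta_j\theta_k,
\end{equation}
where the last term can be omitted if $j\equiv k$. By symmetry, assume that $k<j$. If $k\geq m$, then
\begin{equation}\label{e-tail}
\|w_k-w_j\|\leq\sqrt n\,t\tau+6\theta_j,
\end{equation}
without the last term if $j\equiv k$. Indeed, the entries of $w_k/\theta_k$ lie in $[0,t]$, and the vectors $3e_i+(3-\beta)e_{i+1}$ are nonnegative with squared norm at most $18$. Squaring \eqref{e-tail} gives \eqref{e-dist}.

If $k<m$, we use that $t(\theta_i-\theta_{i+1})=3\theta_i$ for $i<m$. By inspection, step $i$ then changes each coordinate by at most $2t(\theta_i-\theta_{i+1})$. Sum these steps from $k$ to $\min\{j,m\}$, and add \eqref{e-tail} for the pair $m,j$ if $j>m$. Since $6\theta_j\leq6\theta_k\leq2t\tau$, this gives $\|w_k-w_j\|\leq(2\sqrt n+2)t\tau\leq4\sqrt n\,t\tau$. Thus, \eqref{e-dist} holds without its last term.

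Next, for either order of $j$ and $k$, we have $D_{kj}=t\tau^2/2+\theta_j(t\theta_k-w_k^{(j)})$. It follows that
\[
D_{kj}\geq\frac t2\tau^2+\chi\theta_j\theta_k,\qquad\|g_k-g_j\|_{B_k}^2\leq\tau^2+\psi\theta_j\theta_k,\qquad
(\chi,\psi)=\begin{cases}(0,0),&j\equiv k,\\(\beta,2\mu),&j\equiv k+1,\\(3,2),&\text{otherwise}.\end{cases}
\]
For the gradient bound in the middle case, write $B_k=(1-\mu)(I-a_ka_k^T)+\mu I$ and note that $g_k-g_j$ differs from $(\theta_k-\theta_j)e_k$ by a multiple of $a_k$. In the other cases, use $B_k\preceq I$. We have $16\mu nt^2+1=t/4+1<t/2$, and $72\mu+\psi\leq\chi$ whenever $j\not\equiv k$. This proves \eqref{e-pair}.

\emph{Interpolation.} For each index $k$, including $\star$, let $y_k=g_k-\mu w_k$ and
\[
\Psi_k(y)=w_k^Ty-f_k+\frac\mu2\|w_k\|^2+\frac12\|y-y_k\|_{B_k}^2.
\]
Expanding the terms shows that
\[
\Psi_j(y_j)-\Psi_k(y_j)=D_{kj}-\frac\mu2\|w_k-w_j\|^2-\frac12\|y_k-y_j\|_{B_k}^2.
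\]
This is positive for $k\neq j$ by \eqref{e-pair}, because $\frac12\|y_k-y_j\|_{B_k}^2\leq\|g_k-g_j\|_{B_k}^2+\mu^2\|w_k-w_j\|^2$ and $\mu\leq1/2$.

Choose $\omega>0$ such that these finitely many differences exceed $2\omega$. Let the $U_k$ be independent random variables with a smooth symmetric density supported in $[-\omega,\omega]$, and form the standard regularized maximum
\[
G(y)=\Expect\max_k\bigl(\Psi_k(y)+U_k\bigr).
\]
Then $G=\Psi_j$ near $y_j$. Moreover, $G$ is the composition of $(\Psi_k)_k$ with a $C^\infty$ convex function whose gradient is a probability vector $\pi$. By the chain rule,
\[
\nabla^2G\succeq\sum_k\pi_kB_k=I-(1-\mu)\sum_k\pi_ka_ka_k^T.
\]
The last sum is positive semidefinite with trace one, so its two largest eigenvalues are at most $1$ and $1/2$. Thus, $\nabla^2G\succeq\mu I$, and all eigenvalues of $\nabla^2G$ but the smallest are at least $1/2$.

Finally, let $f(w)=G^*(w)+\frac\mu2\|w\|^2$, where $G^*$ is the conjugate of $G$. The Hessian of $G^*$ is the inverse of that of $G$ at the corresponding point. Hence $f$ is $C^\infty$ and $\mu$-strongly convex, with $\lambda_2(\nabla^2f)\leq2+\mu\leq L$ and $\lambda_1(\nabla^2f)\leq1/\mu+\mu\leq\kappa L$. Since $\nabla G(y_k)=w_k$ and $G(y_k)=\Psi_k(y_k)$, we obtain $\nabla f(w_k)=g_k$ and $f(w_k)=f_k$ for every index $k$.
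\end{proof}

Fix $r\geq1$, and let $m>r$, $\kappa\geq2304(m+1)^2$, and $\epsilon\leq1/4$. Together, Theorems~\ref{thm-exact} and~\ref{thm-lower} show that under Assumption~\ref{a-exact}, the worst-case number of iterations of \eqref{e-exact} needed to reduce the error by the factor $\epsilon$ is $\Theta((\kappa^2/m)\log(1/\epsilon))$.

\section{Conclusions and Future Work}
Under the assumptions studied here, the subspace dimension in AdaSub has a precise meaning: $m$ past gradients remove the dependence on $m-1$ outlying eigenvalues, and in general on no more. With the block-diagonal approximation, this count applies to each layer, provided that the outliers do not couple different layers. With exact subspace minimization of a strongly convex function, deflation survives arbitrary rotation of the eigenvectors, at the worst-case price of squaring the remaining condition number.

The results have limitations. Theorem~\ref{thm-newton} requires Hessian estimates with additive error at most $L$, and we do not know whether a small relative error, which is more natural for minibatches, is enough. Its noise term decreases with the batch size but not with the step size. Theorem~\ref{thm-exact} counts subspace problems, and the work needed to solve them may still depend on the outliers. Finally, we have not tried to optimize the powers of $r$ in either theorem.

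\end{document}
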